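# Riffle Allocation: A Square Law for Myopic Allocation of Indivisible Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GMA algorithm of Giuliari, Wyss, Legner, and Perrig assigns a share of a divisible resource to every path of an allocation graph. It reads only on-path information and never over-allocates. We ask what such a share is worth when the resource comes in indivisible units, and find that a share of $g\le 1$ units is worth, in the worst case, a chance of order $g^2$ at a whole unit.

For integer allocation matrices we give a randomized myopic algorithm that never over-allocates and serves every simple path of share $g\le1$ with probability at least $g^2/8$. The constant does not depend on path length, degrees, or capacities. No integral myopic algorithm that never over-allocates can guarantee more than $g^2$, even with shared randomness and a fixed amount of off-path lookahead. On simple paths, our algorithm is also Pareto optimal for every outcome of its random choices, and it converges to GMA as the unit shrinks.

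## 1 Introduction

In an allocation graph, each node declares how much of a resource it will carry between any two of its neighbors. Giuliari et al. [1] showed that these declarations suffice to give all paths standing reservations at once. Their *global myopic allocation* (GMA) algorithm computes the share of a path from the on-path declarations alone, and the shares never add up to more than a node has offered.

GMA achieves this by dividing the resource arbitrarily finely, and shares can decay exponentially with path length. If the resource consists of whole units, a share below one unit cannot be handed out. The natural remedy is a lottery, in which a share of $g$ becomes a chance of receiving one unit. This raises two questions. (i) Can a lottery be myopic and still exclude over-allocation with certainty? (ii) Can its winning probabilities be bounded in terms of $g$ alone, although a path must win at every one of its hops?

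We answer both with *riffle allocation*. Each node interleaves its units at random, and the two ends of an edge connect the units that land in equal positions. For integer declarations, a simple path of share $g\le1$ then wins with probability at least $g^2/8$ (Theorem 1), and no myopic lottery can guarantee more than $g^2$ (Theorem 7). The loss from $g$ to $g^2$ is caused by myopia and indivisibility together: on our hard instances, removing either restriction restores an expected allocation of $g$. To our knowledge, the integral problem has not been considered before.

**Practical relevance of indivisible units.** Channels and time slots are reserved whole, and a circuit needs one on every hop simultaneously. Indivisibility can also come from the application. The evaluation in [1] counts an allocation only if it exceeds a usability threshold, and in its large graphs some nodes reach only a few percent of the destinations at that threshold. If the threshold is taken as the unit and the lottery is redrawn periodically, our results determine, up to a constant, the fraction of the time that can be guaranteed to a path below it.

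## 2 Preliminaries: formalizing integral allocation

**Allocation graphs.** We use the model of [1], treating the two directions of an interface as separate edges. Every node of a finite directed graph has a non-negative *allocation matrix* $M$. Its rows are indexed by the incoming edges and a local interface $\bot$, and its columns by the outgoing edges and $\bot$. The *pair allocation* $M_{i,j}$ limits the total given to paths that enter at $i$ and leave at $j$. Row sums are called *divergents* and column sums *convergents*. They are bounded by the edge capacities, so respecting all pair allocations also respects all edges. Except in Appendix C, **all matrices have integer entries**.

A *path* $\pi$ is a sequence of consecutive interface pairs, numbered $1,\dots,\ell$, that starts and ends at local interfaces. It is *simple* if no node repeats. We write $m_k$ for the allocation of its $k$-th pair, and $r_k$ and $c_k$ for the sums of the row and column containing that pair. The path is *valid* if all $m_k>0$. Its GMA share is then

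$$
\mathcal G(\pi)=\min_{1\le x\le\ell}P_x,\qquad P_x=\prod_{k<x}\frac{m_k}{c_k}\cdot m_x\cdot\prod_{k>x}\frac{m_k}{r_k}. \tag{1}
$$

**The integral problem.** An algorithm may use a random object $\omega$ that is independent of the graph. This covers shared randomness. It also covers coins that nodes publish with their matrices, since $\omega$ can hold a seed for every node name. We keep the two requirements of [1] and add a third.

> **C1 No-over-allocation.** In every graph, with probability one, the allocations through each interface pair sum to at most its pair allocation.
>
> **C2 Locality.** The allocation of a path depends only on $\omega$ and on the names, matrices, and traversed interfaces of its nodes.
>
> **C3 Integrality.** Every allocation is a non-negative integer.

## 3 Introducing riffle allocation

We reach the algorithm through two attempts that satisfy C1–C3 but fall short.

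### 3.1 Step 1: rounding down

Allocating $\lfloor\mathcal G(\pi)\rfloor$ is safe because GMA is safe. It works well for large shares, but abandons all shares below one.

*Example.* Let $\pi_1$ have four nodes and all $m_k=1$. Let $r_2=c_3=d\ge 2$, and let all its other row and column sums be $1$. Then $\mathcal G(\pi_1)=1/d$, and the path is never served.

### 3.2 Step 2: connecting units at random

View a pair allocation $M_{i,j}$ as a set of $M_{i,j}$ *units*. An edge then has the units of a column at its tail and the units of a row at its head. Connect them by a uniformly random maximum matching, independently on each edge. Give a path one unit for every unbroken chain of units along it.

Two given units on the $k$-th edge are connected with probability $1/\max\{c_k,r_{k+1}\}$. The expected allocation of a simple path is therefore

$$
\mathcal A_2(\pi)=m_1\prod_{k=2}^{\ell}\frac{m_k}{\max\{c_{k-1},r_k\}} .
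$$

This is the intermediate algorithm $\mathcal A_2$ of [1], which can be arbitrarily far below GMA.

*Example.* Let $\pi_2$ have three nodes, with pair allocations $1,L,1$ and no other non-zero entries. Then $\mathcal G(\pi_2)=1$, but $\mathcal A_2(\pi_2)=1/L$. The two edges rarely choose the same unit of the middle node.

### 3.3 Step 3: preserving order within a pair

The example suggests that both sides of a node should agree on which units of a pair to use first. We therefore number the units of each pair. A *shuffle* of a row or column is a list of all its units in which the units of each pair appear in increasing order, as in a riffle shuffle of several packets of cards.

> **Riffle allocation.**
>
> 1. Every node independently draws a uniformly random shuffle of each non-local row and each non-local column.
> 2. On every edge, the $s$-th unit of the tail's column is linked to the $s$-th unit of the head's row, for all $s$ for which both exist.
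> 3. A *circuit* is a chain of linked units from a pair $(\bot,j)$ to a pair $(i,\bot)$. The allocation $X(\pi)$ is the number of circuits whose sequence of pairs is $\pi$.

*Example.* Both edges of $\pi_2$ now use the first unit of the middle node, so $X(\pi_2)=1$ always. The path $\pi_1$ is served when its units come first in two independent lists of length $d$. This has probability $1/d^2=\mathcal G(\pi_1)^2$.

Up to a constant, no path of share at most one does worse than this square.

**Theorem 1.** *For integer matrices, riffle allocation satisfies C1–C3. For every valid simple path $\pi$, with $g=\mathcal G(\pi)$ and $X=X(\pi)$:*

*(a) $\Pr[X\ge1]\ge\frac18\min\{1,g^2\}$.*

*(b) $\max\{\mathcal A_2(\pi),\frac18\min\{g,g^2\}\}\le \mathbb E X\le g$.*

*(c) $\mathbb E(X-g)^2\le 3g$.*

If neighbors agree on their edges, meaning $c_k=r_{k+1}$ for all $k<\ell$, then $\mathcal A_2(\pi)=g$ and nothing is lost in expectation. If each unit is divided into $K$ smaller ones, (c) gives a mean squared error of at most $3g/K$ in the original units. Thus GMA is the limit of riffle allocation.

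## 4 Proofs of the algorithm's properties

### 4.1 Proof of no-over-allocation and locality

A unit has at most one predecessor and at most one successor. Hence it lies on at most one circuit, and occurs on it only once. This proves C1 for every choice of shuffles, including adversarial ones. The links along a path are determined by the shuffles of its nodes, which proves C2. Property C3 is immediate.

### 4.2 Reduction to a single random number

Fix a valid simple path. Call a unit of pair $k$ *marked* if it is linked back along $\pi$ to pair $1$. We represent the units by a deck of cards, numbered from the top, starting with $m_1$ marked cards. The deck of pair $k$ becomes the deck of pair $k+1$ in three stages:

- **Insert** unmarked cards one at a time, at uniformly random positions, until there are $c_k$ cards.
- **Resize** the deck to $r_{k+1}$ cards, by discarding cards from the bottom or appending unmarked ones there.
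- **Delete** uniformly random cards one at a time, until $m_{k+1}$ remain.

This process has the correct distribution because each pair occupies a uniformly random set of positions in a shuffle, and the shuffles along a simple path are independent. At the end, $X$ cards are marked.

At any moment, let $\beta$ be the product of $n/(n+1)$ over all *past* insertions. Let $\varphi$ be the product of $(n-1)/n$ over all *future* deletions. In both products, $n$ is the size of the deck before the operation. Put $\delta=\beta\varphi$. These numbers are deterministic: $\beta$ decreases from $1$, and $\varphi$ increases to $1$. The products telescope, so by (1),

$$
\delta m_k=P_k\ \text{ at pair }k,\qquad \delta r_k=P_k\ \text{ at the resizing to } r_k. \tag{2}
$$

We also define an auxiliary random integer $Z$, which starts at $m_1$ and always lies between $0$ and the size $n$ of the deck. An insertion increases it by one with probability $Z/n$. A deletion decreases it by one with probability $Z/n$. Resizing to $r$ replaces it by $\min\{Z,r\}$.

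**Lemma 2.** *Let $T(s)=\Pr[Z\ge s]$. At every moment, for all positions $s$ and all $t<s$,*

$$
\Pr[s\text{ is marked}]=\beta\,T(s),\qquad \Pr[t\text{ and }s\text{ are marked}]\le\beta^2\,T(s).
$$

**Proof.** We use induction over the operations. Primes denote values after an operation.

**Base case:** All cards are marked, $\beta=1$, and $Z=m_1$.

**Inductive step:** Resizing preserves both statements. Two cases remain.

*Case 1 (deletion).* The rule for $Z$ gives $T'(s)=\frac{n-s}{n}T(s)+\frac sn T(s+1)$. The new card at position $s$ comes from position $s$ with probability $(n-s)/n$, and otherwise from $s+1$. Both statements follow by conditioning on the deleted position.

*Case 2 (insertion).* The rule for $Z$ gives

$$
nT'(s)=(n+1-s)T(s)+(s-1)T(s-1).
$$

Of the $n+1$ insertion points, $n+1-s$ leave position $s$ unchanged, $s-1$ move card $s-1$ there, and one puts an unmarked card there. So $s$ is marked with probability $\beta nT'(s)/(n+1)=\beta'T'(s)$.

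For two marks, the insertion point $t$ is excluded as well. Since $T(s-1)\ge T'(s)$, their probability is at most

$$
\beta^2\,\frac{nT'(s)-T(s-1)}{n+1}\le\beta^2\,\frac{n-1}{n+1}\,T'(s)\le\beta'^2\,T'(s).\qquad\square
$$

We now rescale and study $Y=\delta Z$. By (2), it starts at $P_1\ge g$, and a resizing caps it at a multiple of $\delta$ that is at least $g$. The other operations are unbiased roundings.

**Lemma 3.** *Condition on $Y$ before an insertion or deletion. Then $Y'$ is supported on two consecutive multiples of $\delta'$, has mean $Y$, and has variance at most $Y|\delta'-\delta|$. Over the whole process, $\sum|\delta'-\delta|\le2$.*

**Proof.** Let $n'=n\pm1$ be the new size. Then $\delta'=\delta n/n'$ and $\mathbb EZ'=Zn'/n$, and $Z'$ is supported on two consecutive integers. Since $|\delta'-\delta|=\delta/n'$, the variance of $Y'$ equals

$$
\delta'^2\,\frac{Z(n-Z)}{n^2}=Y\,|\delta'-\delta|\,\frac{n-Z}{n'} .
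$$

Either $Y=0$ or $n-Z\le n-1\le n'$, which gives the bound. Finally, $\delta$ is a product of two monotone sequences in $[0,1]$. $\square$

At the end of the process $\varphi=1$ and $\delta=\beta$. Summing the statements of Lemma 2 over all positions gives, for the final value of $Y$,

$$
\mathbb EX=\mathbb EY,\qquad \mathbb E[X(X-1)]\le\beta^2\,\mathbb E[Z(Z-1)]\le\mathbb EY^2. \tag{3}
$$

### 4.3 Proof of the square law (Theorem 1(a) and (b))

A path loses whenever rounding pushes $Y$ above a later cap. This can happen at every hop, so we need a potential whose total loss does not depend on the number of hops. For $0<\gamma\le g$, define

$$
\Psi_\delta(y)=\int_0^y\bigl(\gamma-\delta\lfloor t/\delta\rfloor\bigr)^+dt,\qquad \theta(t)=\min\Bigl\{1,\frac{2t}{\gamma+t}\Bigr\}.
$$

The function $\Psi_\delta$ is affine between consecutive multiples of $\delta$. It is constant from the first multiple of $\delta$ that is at least $\gamma$. Rounding and capping therefore cost nothing, and only a change of $\delta$ matters. The following elementary lemma, proven in Appendix A, bounds its effect.

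**Lemma 4.** *For $y\ge0$ and $0<\delta_1\le\delta_2$,*

$$
\Psi_{\delta_1}(y)\le\Psi_{\delta_2}(y)\le\Psi_{\delta_1}(y)\exp\int_{\delta_1}^{\delta_2}\theta(t)\,\frac{dt}{t}.
$$

**Lemma 5.** *At the end of the process, $\mathbb E\Psi_\delta(Y)\ge\frac18\gamma^2\min\{1,\gamma\}$.*

**Proof.** Initially $Y\ge\gamma$, so $\Psi_\delta(Y)\ge\int_0^\gamma(\gamma-t)\,dt=\gamma^2/2$. We follow $\mathbb E\Psi_\delta(Y)$ through the operations.

*Case 1 (resizing).* The cap is a multiple of $\delta$ and is at least $\gamma$, so $\Psi_\delta(Y)$ does not change.

*Case 2 (deletion).* Lemma 3 gives $\mathbb E\Psi_{\delta'}(Y')=\mathbb E\Psi_{\delta'}(Y)$. Since $\delta'>\delta$, this is at least $\mathbb E\Psi_\delta(Y)$ by Lemma 4.

*Case 3 (insertion).* Again $\mathbb E\Psi_{\delta'}(Y')=\mathbb E\Psi_{\delta'}(Y)$, now with $\delta'=\beta'\varphi<\beta\varphi$. By Lemma 4, the logarithm of the expected potential drops by at most

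$$
\int_{\beta'\varphi}^{\beta\varphi}\theta(t)\frac{dt}{t}=\int_{\beta'}^{\beta}\theta(\varphi t)\frac{dt}{t}\le\int_{\beta'}^{\beta}\theta(t)\frac{dt}{t},
$$

where we used that $\theta$ is non-decreasing and $\varphi\le1$.

Although $\delta$ may oscillate, $\beta$ is monotone. The intervals $(\beta',\beta]$ of the insertions are therefore disjoint subsets of $(0,1]$, and the total drop is at most $\int_0^1\theta(t)\,dt/t$. For $\gamma\le1$, this integral is

$$
\int_0^\gamma\frac{2\,dt}{\gamma+t}+\int_\gamma^1\frac{dt}t=\ln\frac4\gamma .
$$

For $\gamma>1$, it is $2\ln(1+1/\gamma)\le\ln4$. $\square$

**Proof of (a).** Take $\gamma=\min\{1,g\}$ and consider the final deck, where $\beta=\delta$. By Lemma 2 and a union bound, card $s$ is the first marked card with probability at least $\delta T(s)(1-(s-1)\delta)^+$. Because $\gamma\le1$,

$$
\Pr[X\ge1]\ \ge\ \frac1\gamma\sum_{s\ge1}\delta\,T(s)\bigl(\gamma-(s-1)\delta\bigr)^+\ =\ \frac{\mathbb E\Psi_\delta(Y)}{\gamma}\ \ge\ \frac{\gamma^2}{8}.\qquad\square
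$$

**Proof of (b).** Take $\gamma=g$. Since $\Psi_\delta(y)\le gy$, Lemma 5 and (3) give $\mathbb EX\ge\frac18\min\{g,g^2\}$.

At a pair $x$ with $P_x=g$, we have $Y\le\delta m_x=g$. No operation increases $\mathbb EY$, so $\mathbb EX\le g$.

Finally, follow the expected number of marks from pair $k-1$ to pair $k$. Insertions preserve it. Resizing keeps at least a fraction $\min\{1,r_k/c_{k-1}\}$ of it, because $T$ is non-increasing. The deletions keep a fraction $m_k/r_k$. Multiplying these factors gives $\mathbb EX\ge\mathcal A_2(\pi)$. $\square$

### 4.4 Proof of concentration (Theorem 1(c))

Fix $x$ with $P_x=g$. We show that $\mathbb E(Y-g)^2\le2g$ at the end of the process.

**Up to pair $x$,** we track $h(Y)=((g-Y)^+)^2$. It starts at zero, and caps do not change it. Condition on $Y=y$ before a rounding step. Let $y_0\le y\le y_1$ be the two consecutive multiples from Lemma 3, and let $\sigma^2=(y-y_0)(y_1-y)$ be the variance. We claim that $\mathbb Eh(Y')\le h(y)+g|\delta'-\delta|$.

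*Case 1 ($y\le g$).* We have $\mathbb Eh(Y')\le\mathbb E(g-Y')^2=h(y)+\sigma^2$, and Lemma 3 applies.

*Case 2 ($y>g$).* If $y_0\ge g$, there is nothing to prove. Otherwise,

$$
\mathbb Eh(Y')=(g-y_0)^2\,\frac{y_1-y}{y_1-y_0}\le\frac{g-y_0}{y-y_0}\,\sigma^2\le\frac gy\,\sigma^2\le g|\delta'-\delta|.
$$

**From pair $x$ on,** we track $(Y-g)^2$. At pair $x$ it equals $h(Y)$, since $Y\le g$ there. Caps do not increase it. A rounding step increases its expectation by at most $\mathbb EY\,|\delta'-\delta|\le g|\delta'-\delta|$.

Summing over both phases with Lemma 3 gives $\mathbb E(Y-g)^2\le2g$. By (3),

$$
\mathbb E(X-g)^2\le\mathbb E(Y-g)^2+\mathbb EY\le3g.\qquad\square
$$

### 4.5 Proof of Pareto optimality

Once drawn, the shuffles can be regarded as part of the nodes' declarations. Riffle allocation then has the optimality property that [1] proves for GMA. As in [1], we surround a path with nodes that exhaust one of its pairs.

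**Theorem 6.** *Let $\mathcal B$ compute allocations, possibly fractional, from the integer matrices, shuffles, and traversed interfaces on a path, and never over-allocate for any choice of shuffles. If $\mathcal B$ exceeds riffle allocation on some valid simple path with some shuffles, then it falls below riffle allocation on another simple path with some shuffles, possibly in a different graph.*

**Proof.** Let $\pi$ be the first path. Keep its nodes, matrices, shuffles, and edges. Every other incoming edge of these nodes now comes from a fresh node, whose only pair starts at $\bot$ and equals the divergent across the edge. Every other outgoing edge leads to a fresh node, whose only pair ends at $\bot$ and equals the convergent across the edge. The new graph is acyclic, and on the new edges every unit is linked. It suffices to find a pair of $\pi$ all of whose units lie on circuits: $\mathcal B$ must then take its surplus from another path through that pair.

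Call a unit *rooted* if its chain begins at a local interface. All units of pair $1$ are rooted. Let $x$ be the largest index for which all units of pair $x$ are rooted, and suppose that one of them lies on no circuit. Its chain $C$ follows $\pi$ and stops at some pair $y$ with $x\le y<\ell$, at a position $s>r_{y+1}$ of the column.

We show by induction on $k=x,\dots,y$ that every unit ahead of $C$ in the on-path column of node $k$ is rooted. If the unit does not belong to pair $k$, it comes from $\bot$ or from a fresh node, and is rooted. If it belongs to pair $k=x$, it is rooted by the choice of $x$. If it belongs to pair $k>x$, it is also ahead of $C$ in the row, because shuffles preserve order within a pair. It then has a predecessor ahead of $C$ at node $k-1$, and the induction hypothesis applies.

Every unit of pair $y+1$ has a row position at most $r_{y+1}<s$. It therefore has a predecessor ahead of $C$, and is rooted. This contradicts the maximality of $x$. $\square$

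## 5 No myopic algorithm beats the square

For the converse we weaken C2. An algorithm has *lookahead $\rho$* if it may also inspect the subgraph induced by all nodes within undirected distance $\rho$ of the path, with their names and matrices. We write $\{g\}=g-\lfloor g\rfloor$.

**Theorem 7.** *Let $\mathcal A$ satisfy C1 and C3 and have a fixed lookahead $\rho\ge0$. For every rational $g>0$ and every $\varepsilon>0$, there is an allocation graph with integer matrices whose valid paths are all simple and have share $g$, such that the average of $\mathbb E\mathcal A(\pi)$ over these paths is at most*

$$
\lfloor g\rfloor+\{g\}^2+\varepsilon .
$$

*In particular, if $g\le1$, some path is served with probability at most $g^2+\varepsilon$. In the same graph, a central integral lottery gives every valid path exactly $g$ in expectation.*

**Proof.** Write $g=K/d$ with positive integers $K$ and $d$, and fix an integer $n\ge\max\{d,2dK/\varepsilon\}$. All non-zero pair allocations will equal $K$.

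**Construction.** A *left gadget* consists of a source, followed by a splitter with $d$ outgoing branches of $\rho$ relay nodes each. The source has one pair, starting at $\bot$. The splitter has one pair per branch, and each relay has one pair. A *right gadget* is the mirror image, with $d$ incoming branches, a merger, and a sink. Take $n$ gadgets of each kind, with distinct node names. We consider the graphs in which left branches are joined to right branches, with at most one edge between any two gadgets. Unused branches end at dummy nodes with zero matrices.

Joining branch $i$ of left gadget $a$ to branch $j$ of right gadget $b$ creates one valid path. Its terms in (1) are $K/d$ at the source and sink, and $K$ elsewhere, so its share is $g$. Its view consists of the two gadgets and the joining edge. For fixed $\omega$, its allocation is therefore a number $A(a,i,b,j)$ that does not depend on the other joins. There are finitely many graphs to consider, so almost every $\omega$ satisfies C1 on all of them. Fix such an $\omega$. In particular, $A\le K$.

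**Each side commits separately.** Let $U(a,i)$ be the $d$-th largest of the $n$ numbers $\max_jA(a,i,b,j)$, indexed by $b$. For a fixed $a$, we can greedily choose distinct $b_1,\dots,b_d$, and branches $j_1,\dots,j_d$, with $A(a,i,b_i,j_i)\ge U(a,i)$ for all $i$. These $d$ paths coexist in one graph and share a source, so $\sum_iU(a,i)\le K$. Defining $V(b,j)$ symmetrically gives $\sum_jV(b,j)\le K$.

Choose $(a,i,b,j)$ uniformly. Then $U$ and $V$ are independent non-negative integers with means at most $g$. Each of the events $A>U$ and $A>V$ has probability at most $d/n$. With $u_t=\Pr[U\ge t]$ and $v_t=\Pr[V\ge t]$, we obtain

$$
\mathbb EA\le\mathbb E\min\{U,V\}+\frac{2dK}n\le\sum_{t\ge1}u_tv_t+\varepsilon\le\lfloor g\rfloor+\{g\}^2+\varepsilon. \tag{4}
$$

The last step uses $u_tv_t\le(u_t^2+v_t^2)/2$, and the fact that numbers in $[0,1]$ with sum at most $g$ have squares summing to at most $\lfloor g\rfloor+\{g\}^2$.

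**A single graph.** Join the gadgets along a simple $d$-regular bipartite graph. Before doing so, randomly and independently permute the gadgets on each side and the branches of each gadget. The quadruple of every path is then uniform. Averaging (4) over $\omega$ shows that some outcome of these permutations satisfies the claimed bound.

By König's theorem, the bipartite graph splits into $d$ perfect matchings. A central controller can choose one of them uniformly, give one unit to each of its paths, and repeat this $K$ times. This never over-allocates and gives each path $K/d$ in expectation. $\square$

The fraction $K/d$ need not be reduced. The bound therefore persists when every non-zero pair allocation consists of arbitrarily many units.

## 6 Related work

**Myopic allocation.** The model, the formulas $\mathcal G$ and $\mathcal A_2$, and the notion of Pareto optimality are due to Giuliari et al. [1]. Wyss et al. [2] build a protocol on GMA, and later work replaces path reservations by per-hop reservations [3]. These works treat bandwidth as divisible.

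**Rounding.** Randomized rounding [4] turns fractional flows into paths, but controls congestion only with high probability. Contention resolution [5] restores feasibility by inspecting the competing requests. Distributed rounding of matchings and flows [6, 7] passes information between competing edges or paths. Requirement C1 excludes the first approach, and C2 excludes the other two.

Random choices followed by agreement across a link are familiar from switch scheduling [8], and consistent random priorities from packet routing [9]. A shuffle can also be read as a house-monotone randomized apportionment [10], since it divides every number of slots among the pairs, proportionally in expectation. What we add is the composition of shuffles through arbitrarily many splits and merges, and its analysis against GMA.

**Lower bounds.** The observation that a node must commit before it sees its neighbors is central to round elimination [11]. Khoury and Schild [12, Proposition 11] use it to assign a unique direction to each neighborhood in an algorithm that always outputs a matching. Our variables $U$ and $V$ are a capacitated form of that idea, and for $K=1$ the proof of Theorem 7 is essentially its zero-round case. The main contribution here is Theorem 1, which shows that this simple obstruction is, up to a constant, the worst one in any allocation graph.

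## 7 Discussion and Conclusion

For integer matrices and rational $g\le1$, the best probability of service that a myopic algorithm can guarantee to simple paths of share $g$ lies between $g^2/8$ and $g^2$. One algorithm attains the lower bound for all $g$ at once. It also gives formula (1) a combinatorial meaning: GMA counts the circuits formed by order-preserving shuffles, in the limit of small units.

**Relevance to networking.** Nodes store only their own shuffles and keep no record of individual paths. Safety holds however the shuffles are chosen. The chance of service for a path requires independent uniform shuffles only from its own nodes. Appendix C treats matrices that are not integral, and combines the lottery with a guaranteed minimum.

**Future work.** We have not determined the optimal constant between $1/8$ and $1$. More ambitiously, one may ask whether a single algorithm guarantees $\lfloor g\rfloor+\{g\}^2$ in expectation for every $g$. Theorem 6 concerns each outcome of the shuffles, and does not say that the expected allocations are Pareto optimal. Finally, our running time is linear in the number of units (Appendix B). We do not know whether it can be made polynomial in the bit length of the matrices.

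## References

1. G. Giuliari, M. Wyss, M. Legner, A. Perrig: GMA: A Pareto optimal distributed resource-allocation algorithm. arXiv:2102.10314 (2021)
2. M. Wyss, G. Giuliari, M. Legner, A. Perrig: Secure and scalable QoS for critical applications. IWQoS (2021)
3. M. Wyss, G. Giuliari, J. Mohler, A. Perrig: Protecting critical inter-domain communication through flyover reservations. ACM CCS (2022)
4. P. Raghavan, C. D. Thompson: Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7 (1987)
5. C. Chekuri, J. Vondrák, R. Zenklusen: Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 43 (2014)
6. M. Fischer: Improved deterministic distributed matching via rounding. arXiv:1703.00900 (2017)
7. B. Haeupler, D. E. Hershkowitz, T. Saranurak: Maximum length-constrained flows and disjoint paths: distributed, deterministic and fast. arXiv:2111.01422 (2021)
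8. T. Anderson, S. Owicki, J. Saxe, C. Thacker: High-speed switch scheduling for local-area networks. ACM Trans. Comput. Syst. 11 (1993)
9. A. Ranade: How to emulate shared memory. J. Comput. Syst. Sci. 42 (1991)
10. P. Gölz, D. Peters, A. D. Procaccia: In this apportionment lottery, the house always wins. arXiv:2202.11061 (2022)
11. A. Balliu, S. Brandt, J. Hirvonen, D. Olivetti, M. Rabie, J. Suomela: Lower bounds for maximal matchings and maximal independent sets. arXiv:1901.02441 (2019)
12. S. Khoury, A. Schild: Round elimination via self-reduction: closing gaps for distributed maximal matching. arXiv:2505.15654 (2025)

## A Lemma used in the proof of the square law

**Proof of Lemma 4.** The case $y=0$ is trivial, so fix $y>0$. We have

$$
\Psi_\delta(y)=\sum_{j\ge0}(\gamma-j\delta)^+\,\bigl|[j\delta,(j+1)\delta]\cap[0,y]\bigr| .
$$

As a function of $\delta$, this is positive, continuous, and piecewise polynomial, with finitely many pieces on $[\delta_1,\delta_2]$. It suffices to prove

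$$
0\le\delta\,\partial_\delta\Psi_\delta(y)\le\theta(\delta)\,\Psi_\delta(y)
$$

inside each piece. Integrating $\partial_\delta\ln\Psi_\delta(y)$ then gives the lemma.

**Case 1 ($\delta\lfloor y/\delta\rfloor<\gamma$).** Let $n=\lfloor y/\delta\rfloor$. Then

$$
\Psi_\delta(y)=\gamma y-n\delta y+\tfrac12n(n+1)\delta^2,\qquad \delta\,\partial_\delta\Psi_\delta(y)=n\delta\bigl((n+1)\delta-y\bigr)\in[0,n\delta^2].
$$

If $n=0$, we are done. Otherwise $\delta<\gamma$, and $n\delta<\gamma$ implies

$$
\Psi_\delta(y)\ge\Psi_\delta(n\delta)=n\delta\bigl(\gamma-\tfrac12(n-1)\delta\bigr)\ge\tfrac12n\delta(\gamma+\delta).
$$

The ratio $\delta\,\partial_\delta\Psi_\delta(y)/\Psi_\delta(y)$ is thus at most $2\delta/(\gamma+\delta)=\theta(\delta)$.

**Case 2 ($\delta\lfloor y/\delta\rfloor\ge\gamma$).** Let $n=\lceil\gamma/\delta\rceil$ and $u=\gamma-(n-1)\delta$, so that $0<u\le\min\{\gamma,\delta\}$. Then

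$$
\Psi_\delta(y)=n\delta\gamma-\tfrac12n(n-1)\delta^2=\tfrac12n\delta(\gamma+u),\qquad\delta\,\partial_\delta\Psi_\delta(y)=n\delta u .
$$

The ratio is $2u/(\gamma+u)$. It increases with $u$ and equals $\theta(\delta)$ at $u=\min\{\gamma,\delta\}$. $\square$

## B Proofs of supplementary properties

We examine the four supplementary properties of [1] on valid simple paths.

**Usability.** By Theorem 1(a), every such path is served with positive probability.

**Efficiency.** Given the shuffles, one pass over the on-path lists computes $X(\pi)$ in $O(\sum_k(r_k+c_k))$ steps. This is linear in the size of the lists, but only pseudo-polynomial in the matrices.

**Extensibility.** The number of marked units of pair $k$ is determined by the first $k$ nodes, and it never increases with $k$.

**Monotonicity in expectation.** Raising $m_k$, and with it $r_k$ and $c_k$, does not decrease $\mathbb EX(\pi)$.

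To see this, let $v(s)$ be the probability that position $s$ in the column of node $k-1$ is linked along $\pi$ back to pair $1$. Let $w(s)$ be the probability that position $s$ in the row of node $k+1$ is linked along $\pi$ forward to pair $\ell$. Both are zero for positions that do not exist, and we set $v\equiv1$ if $k=1$ and $w\equiv1$ if $k=\ell$. Neither depends on node $k$. Both are non-increasing, by Lemma 2 applied to $\pi$ and to its mirror image. If unit $u$ of pair $k$ has row position $\sigma_u$ and column position $\tau_u$, independence gives

$$
\mathbb EX(\pi)=\sum_{u=1}^{m_k}\mathbb Ev(\sigma_u)\,\mathbb Ew(\tau_u).
$$

Raising $m_k$ by one can be realized by inserting a further position for this pair uniformly into each list, and renumbering its units in order. No $\sigma_u$ or $\tau_u$ increases, and the sum gains a non-negative term. $\square$

## C Fractional matrices and guaranteed minima

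Rounding the matrices themselves could lose a constant factor at every hop. The following variant loses one constant factor overall.

**Theorem 8.** *For rational allocation matrices, there is an algorithm satisfying C1–C3 with the following guarantees. Every valid simple path of share $g$ receives at least $\lfloor g/2\rfloor$ units with certainty. If all its pair allocations are at least $1$, it is served with probability at least $\min\{1,g^2\}/72$.*

The last condition is necessary for a path to be served at all.

**Proof.** First give each valid simple path $\lfloor\mathcal G(\pi)/2\rfloor$ units. The GMA shares through a pair sum to at most $M_{i,j}$ [1, §4.1], so this uses at most $\lfloor M_{i,j}/2\rfloor$ units of the pair. At least $q_{i,j}=\lfloor M_{i,j}\rfloor-\lfloor M_{i,j}/2\rfloor$ whole units remain, and $q_{i,j}\ge M_{i,j}/3$ whenever $M_{i,j}\ge1$.

Each node now multiplies its matrix by a positive integer that clears its denominators. Run riffle allocation on these matrices, but keep only the circuits that use one of the first $q_{i,j}$ units at each of their pairs. Give one further unit for each kept circuit. This satisfies C1–C3.

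In the deck process, the restriction adds one operation at each pair $k$: erase all marks below position $q_k$, and replace $Z$ by $\min\{Z,q_k\}$. This preserves Lemma 2. Scaling a matrix leaves $m_k/r_k$ and $m_k/c_k$ unchanged. In terms of the original matrices, we therefore still have $\delta=P_k/m_k$ at pair $k$. The new operation thus caps $Y$ at the multiple $\delta q_k\ge P_k/3\ge g/3$. The initial value of $Y$ and the resizing caps have only grown under the scaling.

The proofs of Lemma 5 and Theorem 1(a) use $g$ only to ensure that the initial value and all caps are at least $\gamma$. They therefore apply with $\gamma=\min\{1,g\}/3$, and give a probability of at least $\gamma^2/8=\min\{1,g^2\}/72$. $\square$
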